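# A Short Proof of the Affine-Invariant Regret Bound for Online Lazy Newton

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret bound of Koren and Livni [11] for the Online Lazy Newton algorithm. After a telescoping sum, the bound follows from one application of Hadamard's inequality to a matrix that records the entire run. The argument needs no stability lemma, no time-varying norms and no ellipsoid approximation. It gives the original theorem with smaller constants and under a weaker hypothesis. As an application, we recover the $O(\sqrt{rT\log T})$ regret bound for the low-rank experts problem.

## 1 Introduction

Online convex optimization is a game of $T$ rounds over a convex set $\mathcal X\subseteq\mathbb R^d$. In round $t$ the learner commits to a point $\mathbf x_t\in\mathcal X$, and then a convex loss $f_t$ is revealed. The learner is judged by the regret

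$$\mathrm{Regret}_T=\sum_{t=1}^T f_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal X}\sum_{t=1}^T f_t(\mathbf x).$$

The usual guarantees for gradient methods depend on the coordinates in which the problem is written. Koren and Livni [11] showed that this can be avoided. Their algorithm, Online Lazy Newton (OLN), has a regret bound that scales with the rank $r$ of the gradients and depends only logarithmically on the conditioning in the best coordinates. For experts whose losses have rank $r$, it achieves regret $O(\sqrt{rT\log T})$. This answered a question of Hazan et al. [8] up to the logarithmic factor.

The original analysis follows a changing local norm from round to round, although the algorithm requires no norm as input. We show that this bookkeeping is unnecessary. Consider the $T\times T$ matrix

$$M_{st}=\mathbf g_s^{\mathsf T}(\mathbf x_t-\mathbf x_{t+1}),$$

where $\mathbf g_s$ is the gradient in round $s$. It has rank at most $r$ and does not depend on the coordinates. The learner pays for the diagonal of $M$ and is credited with the squares of the entries above the diagonal. Deleting those entries leaves a triangular matrix, so we can compare the payment with the credit through a single determinant.

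Both main theorems of [11] follow from this comparison, each by choosing a factorization of $M$.

### 1.1 Related work

The algorithm, the theorems reproved here, and the view of OLN as follow-the-leader on quadratic surrogates are due to Koren and Livni [11]. Theirs is the only earlier proof of the bound that we know. It builds on the analysis of Follow the Approximate Leader by Hazan, Agarwal and Kale [7]. Related guarantees are known for other algorithms. Luo et al. [12] analyze an invariant form of Online Newton Step, with a bound that involves the smallest nonzero eigenvalue of the preconditioners. Foster et al. [5] obtain rank-adaptive bounds for experts. Cutkosky and Orabona [3] and Cutkosky [2] obtain full-matrix bounds without step-size tuning, assuming a known norm bound on the gradients.

Our proof borrows several ideas. Telescoping the optimal values of the cumulative objectives is the be-the-leader argument [9], in the sharper form described by McMahan [13]. Bounding present errors by squared errors on past data is the idea behind the eluder dimension [14] and the decoupling coefficient [4]. Lemma 5 is an inequality of this kind. It is an inverse-free counterpart of the elliptical potential lemma [7, 1], and Section 2.2 explains the relation. Finally, the factorization in our proof of Theorem 3 amounts to whitening by the final Gram matrix, which Gaillard et al. [6] used in online regression.

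## 2 Setup and Main Results

Throughout, $\mathcal X\subseteq\mathbb R^d$ is compact and convex, and $\mathbf x^\star\in\mathcal X$ minimizes $\sum_t f_t$. We write $\mathbf g_t$ for the gradient, or any subgradient, of $f_t$ at $\mathbf x_t$, and $r$ for the dimension of the span of $\mathbf g_1,\dots,\mathbf g_T$. We assume that $r\ge1$ and that $\mathcal X$ has more than one point, since otherwise the regret is at most zero.

**Notation.** The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and logarithms are natural. For $H\succ0$ we set

$$D_H=\max_{\mathbf x,\mathbf y\in\mathcal X}\|H^{1/2}(\mathbf x-\mathbf y)\|,\qquad G_H=\max_{1\le t\le T}\|H^{-1/2}\mathbf g_t\|.$$

### 2.1 Main Results

All results concern OLN with step size $\eta>0$, which is recalled in Section 3. The first is the main theorem of [11], in a slightly stronger form.

**Theorem 1.** *Let $f_t(\mathbf x)=\mathbf g_t^{\mathsf T}\mathbf x$, and suppose that $\eta\,\mathbf g_t^{\mathsf T}\mathbf x_t\le1$ for all $t$. Then for every $H\succ0$ and every $\mathbf u\in\mathcal X$,*

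$$\sum_{t=1}^T\mathbf g_t^{\mathsf T}(\mathbf x_t-\mathbf u)\le\frac{2r}{\eta}\log\Big(1+\frac{(D_HG_HT)^2}{r}\Big)+\frac\eta2\Big(1+\sum_{t=1}^T(\mathbf g_t^{\mathsf T}\mathbf u)^2\Big).\tag{1}$$

Theorem 1 of [11] assumes that $|\mathbf g_t^{\mathsf T}\mathbf x|\le C$ on all of $\mathcal X$ and that $\eta<1/C$, which implies our hypothesis. Its conclusion is Eq. (1) at $\mathbf u=\mathbf x^\star$, with the constants $4$ and $3$ in place of $2$ and $1/2$.

The algorithm sees only the vectors $\mathbf g_t$, and convexity gives $f_t(\mathbf x_t)-f_t(\mathbf u)\le\mathbf g_t^{\mathsf T}(\mathbf x_t-\mathbf u)$. The convex case therefore follows.

**Corollary 2.** *Let $f_1,\dots,f_T$ be convex, and suppose that $\eta\,\mathbf g_t^{\mathsf T}\mathbf x_t\le1$ for all $t$. Then for every $H\succ0$, the regret is at most the right-hand side of Eq. (1) at $\mathbf u=\mathbf x^\star$.*

The next result involves no geometric quantity. It is an explicit version of Theorem 3 of [11].

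**Theorem 3.** *Let $f_1,\dots,f_T$ be convex, and suppose that $|\mathbf g_t^{\mathsf T}\mathbf x|\le C$ for all $t$ and all $\mathbf x\in\mathcal X$. Then for every $\eta>0$,*

$$\mathrm{Regret}_T\le\frac{2r}{\eta}\log(1+T)+\frac52\,\eta C^2T.\tag{2}$$

*In particular, for $T\ge2$ and $\eta=\Theta\big(C^{-1}\sqrt{r\log(T)/T}\big)$, the regret is $O(C\sqrt{rT\log T})$.*

### 2.2 Discussion

The proof in [11] adds a proximal term to the objective of each round and invokes a stability lemma from [10]. It then estimates a perturbed gradient in the dual norm of $H+\sum_{s\le t}\mathbf g_s\mathbf g_s^{\mathsf T}$. These estimates are combined by the be-the-leader lemma and summed by a rank-sensitive elliptical potential lemma. The latter is proved using the matrix determinant lemma, a second telescoping sum and an eigenvalue count. For Theorem 3, a suitable $H$ is then constructed from an ellipsoid approximation of a convex body and polar duality.

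Of these steps we keep only the be-the-leader telescoping. The others are replaced by a scalar inequality, one block row operation followed by Hadamard's inequality, and a choice of orthonormal basis. The matrix $H$ enters only in the last lines of the proof of Theorem 1, and Theorem 3 does not use it.

We do not claim that Lemma 5 is stronger than the elliptical potential lemma. Its product form, Eq. (4), gives that lemma upon substituting $\mathbf b_t=(I+\sum_{s<t}\mathbf a_s\mathbf a_s^{\mathsf T})^{-1}\mathbf a_t$. Conversely, Eq. (4) can be derived from the usual determinant argument together with Cauchy–Schwarz. The gain is that Lemma 5 has a direct proof of a few lines and applies to the steps of the algorithm as they stand, so local norms never need to be introduced.

## 3 The Online Lazy Newton Algorithm

For completeness we restate the algorithm of [11]. Ties in the minimization may be broken arbitrarily.

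> **Algorithm 1: Online Lazy Newton [11]**
>
> **Input:** any $\mathbf x_1\in\mathcal X$ and $\eta>0$.
>
> **For** $t=1,\dots,T$:
> 1. Play $\mathbf x_t$ and receive $\mathbf g_t$.
> 2. Set $S_t=\eta\sum_{s\le t}\mathbf g_s\mathbf g_s^{\mathsf T}$ and $\mathbf y_t=-\sum_{s\le t}\mathbf g_s$.
> 3. Choose $\mathbf x_{t+1}\in\arg\min_{\mathbf x\in\mathcal X}\,(\mathbf x-S_t^\dagger\mathbf y_t)^{\mathsf T}S_t(\mathbf x-S_t^\dagger\mathbf y_t)$, where $S_t^\dagger$ is the pseudoinverse.

Following [11], define

$$q_t(\mathbf x)=\mathbf g_t^{\mathsf T}\mathbf x+\frac\eta2(\mathbf g_t^{\mathsf T}\mathbf x)^2,\qquad F_t=\sum_{s\le t}q_s,\qquad F_0=0.$$

The vector $\mathbf y_t$ lies in the span of $\mathbf g_1,\dots,\mathbf g_t$, which is the range of $S_t$. Up to an additive constant, the objective in step 3 is therefore $\mathbf x^{\mathsf T}S_t\mathbf x-2\mathbf y_t^{\mathsf T}\mathbf x=2F_t(\mathbf x)$. Hence

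$$\mathbf x_{t+1}\in\arg\min_{\mathbf x\in\mathcal X}F_t(\mathbf x)\qquad\text{for }t=0,1,\dots,T.\tag{3}$$

This is the only property of the algorithm that we use.

## 4 Application: Low Rank Experts

In the low-rank experts problem [8], $\mathcal X$ is the probability simplex over $N$ experts. The losses are linear, and the loss vectors $\mathbf g_t\in[-1,1]^N$ lie in a low-dimensional subspace unknown to the learner.

**Theorem 4.** *Let $T\ge2$, and suppose that the loss vectors span a space of dimension at most $r$. Then OLN with $\eta=\sqrt{r\log(T)/T}$ satisfies*

$$\mathrm{Regret}_T\le\tfrac{13}{2}\sqrt{rT\log T}.$$

To see this, apply Eq. (2) with $C=1$. For fixed $\eta$ its right-hand side increases with the rank, and $\log(1+T)\le2\log T$. The bound does not depend on $N$, and it is within a factor $O(\sqrt{\log T})$ of the $\Omega(\sqrt{rT})$ lower bound in [8].

## 5 Analysis

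We use Hadamard's inequality: *the absolute value of the determinant of a real square matrix is at most the product of the Euclidean lengths of its columns.* The theorems rest on two lemmas, the first of which is purely linear-algebraic.

**Lemma 5.** *Let $M=AB$, where $A\in\mathbb R^{T\times r}$ and $B\in\mathbb R^{r\times T}$. Then*

$$\sum_{t=1}^T\Big(2\log(1+|M_{tt}|)-\sum_{s<t}M_{st}^2\Big)\le r\log\Big(1+\frac{\|A\|_F^2}{r}\Big)+\|B\|_F^2.$$

*Proof.* Let $\mathbf a_t^{\mathsf T}$ be the rows of $A$ and $\mathbf b_t$ the columns of $B$. Negating a column of $B$ changes neither side, so we may assume that $M_{tt}\ge0$ for all $t$. Let $U$ be the strictly upper triangular part of $M$, and consider

$$Z=\begin{pmatrix}I_T-U&A\\-B&I_r\end{pmatrix}.$$

Subtracting $A$ times the second block row from the first gives a lower triangular matrix. Thus

$$\det Z=\det\begin{pmatrix}I_T+M-U&0\\-B&I_r\end{pmatrix}=\prod_{t=1}^T(1+M_{tt}).$$

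For $t\le T$, column $t$ of $Z$ has squared length $1+\sum_{s<t}M_{st}^2+\|\mathbf b_t\|^2$. The squared lengths of the last $r$ columns sum to $r+\|A\|_F^2$. Hadamard's inequality, with AM–GM applied to the last $r$ columns, gives

$$\prod_{t=1}^T(1+M_{tt})^2\le\Big(1+\frac{\|A\|_F^2}{r}\Big)^r\ \prod_{t=1}^T\Big(1+\sum_{s<t}M_{st}^2+\|\mathbf b_t\|^2\Big).\tag{4}$$

Take logarithms, and apply $\log(1+z)\le z$ to each factor of the last product. □

From now on, $M$ denotes the matrix with entries $M_{st}=\mathbf g_s^{\mathsf T}(\mathbf x_t-\mathbf x_{t+1})$. The second lemma turns any factorization of $M$ into a regret bound.

**Lemma 6.** *Suppose that $\eta\,\mathbf g_t^{\mathsf T}\mathbf x_t\le1$ for all $t$, and that $M=AB$ with $A\in\mathbb R^{T\times r}$ and $B\in\mathbb R^{r\times T}$. Then for every $\mathbf u\in\mathcal X$,*

$$\sum_{t=1}^T\mathbf g_t^{\mathsf T}(\mathbf x_t-\mathbf u)\le\frac{2r}\eta\log\Big(1+\frac{\|A\|_F^2}{r}\Big)+\frac\eta2\Big(\|B\|_F^2+\sum_{t=1}^T(\mathbf g_t^{\mathsf T}\mathbf u)^2\Big).$$

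*Proof.* By Eq. (3) and the convexity of $\mathcal X$, we have $\nabla F_{t-1}(\mathbf x_t)^{\mathsf T}(\mathbf x_{t+1}-\mathbf x_t)\ge0$. Writing $F_t=q_t+F_{t-1}$ and expanding the quadratic $F_{t-1}$ around $\mathbf x_t$, we get

$$F_t(\mathbf x_{t+1})-F_{t-1}(\mathbf x_t)\ge q_t(\mathbf x_{t+1})+\frac\eta2\sum_{s<t}M_{st}^2.\tag{5}$$

For every $\mathbf x$, the value $q_t(\mathbf x)$ is at least $\mathbf g_t^{\mathsf T}\mathbf x$. By completing the square, it is also at least $-1/(2\eta)$. Since $\mathbf g_t^{\mathsf T}\mathbf x_t\le1/\eta$, it follows that

$$\mathbf g_t^{\mathsf T}\mathbf x_t-q_t(\mathbf x_{t+1})\le\min\Big\{|M_{tt}|,\frac2\eta\Big\}\le\frac4\eta\log\Big(1+\frac\eta2|M_{tt}|\Big).\tag{6}$$

The last step uses $\min\{z,1\}\le2\log(1+z)$ for $z\ge0$. Combining Eqs. (5) and (6) and summing over $t$ yields

$$\sum_{t=1}^T\mathbf g_t^{\mathsf T}\mathbf x_t-F_T(\mathbf x_{T+1})\le\frac2\eta\sum_{t=1}^T\Big(2\log\big(1+|\tfrac\eta2M_{tt}|\big)-\sum_{s<t}\big(\tfrac\eta2M_{st}\big)^2\Big).$$

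By Lemma 5 applied to $\frac\eta2M=A\cdot\frac\eta2B$, the right-hand side is at most $\frac{2r}\eta\log(1+\|A\|_F^2/r)+\frac\eta2\|B\|_F^2$. The claim follows because

$$F_T(\mathbf x_{T+1})\le F_T(\mathbf u)=\sum_{t=1}^T\mathbf g_t^{\mathsf T}\mathbf u+\frac\eta2\sum_{t=1}^T(\mathbf g_t^{\mathsf T}\mathbf u)^2.\qquad\square$$

It remains to choose the factorizations.

*Proof of Theorem 1.* Let the columns of $Q\in\mathbb R^{d\times r}$ be an orthonormal basis for the span of the vectors $H^{-1/2}\mathbf g_t$. Let $A$ have rows $\mathbf a_t^{\mathsf T}$ and let $B$ have columns $\mathbf b_t$, where

$$\mathbf a_t=D_H\sqrt T\;Q^{\mathsf T}H^{-1/2}\mathbf g_t,\qquad\mathbf b_t=\frac{Q^{\mathsf T}H^{1/2}(\mathbf x_t-\mathbf x_{t+1})}{D_H\sqrt T}.$$

Since $QQ^{\mathsf T}$ fixes each $H^{-1/2}\mathbf g_s$, we have $AB=M$. Since $Q^{\mathsf T}$ does not increase lengths, $\|A\|_F^2\le(D_HG_HT)^2$ and $\|B\|_F^2\le1$. Lemma 6 now gives Eq. (1). □

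*Proof of Theorem 3.* By convexity, it suffices to bound $\sum_t\mathbf g_t^{\mathsf T}(\mathbf x_t-\mathbf x^\star)$. This sum is at most $2CT$, which proves Eq. (2) when $\eta C>1$.

Suppose then that $\eta C\le1$, so that Lemma 6 applies. The columns of $M$ lie in the $r$-dimensional space $\{(\mathbf g_1^{\mathsf T}\mathbf v,\dots,\mathbf g_T^{\mathsf T}\mathbf v):\mathbf v\in\mathbb R^d\}$. Let the columns of $Q\in\mathbb R^{T\times r}$ be an orthonormal basis for this space, and take

$$A=\sqrt T\,Q,\qquad B=Q^{\mathsf T}M/\sqrt T.$$

Then $AB=M$ and $\|A\|_F^2=rT$. Since $|M_{st}|\le2C$, we also have $\|B\|_F^2=\|M\|_F^2/T\le4C^2T$. Finally, $\sum_t(\mathbf g_t^{\mathsf T}\mathbf x^\star)^2\le C^2T$, and Lemma 6 gives Eq. (2). □
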